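# The Value of Knowing the Variation of Each Phase in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational regret bound of Ortner, Gajane and Auer assumes that the learner is told how much the Markov decision process (MDP) will change in each phase. In the worst case this information is useless: for horizon $T$ and total variation $V$, the optimal regret has order $V^{1/3}T^{2/3}$ with or without it. We show that for most reward functions the picture is different. We take an arbitrary drifting communicating MDP and add to its mean rewards one random offset of size $\sigma$, the same at all times. Without information on the variation, the optimal regret is then of order $\sqrt{VT/\sigma}$. With the variation of each phase, it is of order $V^{2/3}T^{1/3}/\sigma$. We determine the whole trade-off between these rates, up to factors polynomial in the diameter, the numbers of states and actions, and $\log T$.

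## 1 INTRODUCTION

When the rewards and transition probabilities of an MDP drift, a learner has to discard old observations. How often it should do so depends on the *variation* $V$, the accumulated size of all changes. Ortner et al. (2019) obtained regret $\tilde O(V^{1/3}T^{2/3})$ by running a variant of UCRL (Jaksch et al., 2010) afresh in each of about $V^{2/3}T^{1/3}$ phases.

Their algorithm has an unusual input: it receives the variation of every single phase. Such information can be available. A retailer may know which weeks will be turbulent without knowing how demand will move. Later work removed this input at no cost in the worst-case rate. We ask what the input is worth to a learner who has it.

The worst case cannot answer this question. Its hard instances keep two actions within about $(V/T)^{1/3}$ of each other at all times, and adding a small constant to the reward of one action destroys them. We therefore leave the drift adversarial but add a random constant to the mean reward of each state-action pair. This changes neither the variation nor the transition probabilities. We call the regret averaged over this offset the *smoothed regret*.

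### 1.1 MAIN CONTRIBUTION

For offsets of size $\sigma\le 1/50$ and $1\le V\le\sigma^3T$ we establish the last column of the following table. Each entry is a matching upper and lower bound, up to factors polynomial in the diameter $D$, the numbers $S$ and $A$ of states and actions, and $\log T$.

| Information on the variation | Worst-case regret | Smoothed regret |
|---|---|---|
| none, or only the total $V$ | $V^{1/3}T^{2/3}$ | $\sqrt{VT/\sigma}$ |
| that of $m$ equal phases, $V/\sigma\le m\le V^{2/3}T^{1/3}$ | $V^{1/3}T^{2/3}$ | $(V/\sigma)\sqrt{T/m}$ |
| that of every step | $V^{1/3}T^{2/3}$ | $V^{2/3}T^{1/3}/\sigma$ |

Thus the information assumed by Ortner et al. lowers the exponent of $T$ from $1/2$ to $1/3$. Their number of phases is the right one: substantially fewer do not suffice, and more do not help. One algorithm attains the last row without knowing $\sigma$ or $D$ and keeps the worst-case guarantee.

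The upper bounds rest on a property of plain UCRL that holds without any mixing assumption. Over $n$ steps with variation $\eta$, its regret per step has order $\varepsilon=\eta+n^{-1/2}$, whereas its smoothed regret per step has order $\varepsilon^2/\sigma$.

### 1.2 RELATED WORK

Besbes et al. (2014) found the rate $V^{1/3}T^{2/3}$ for bandits. For communicating MDPs, Cheung et al. (2020) use only the total variation and obtain $V^{1/4}T^{3/4}$. Wei and Luo (2021) obtain $V^{1/3}T^{2/3}+\sqrt T$ when either $V$ or $D$ is known. Both compare to the sum of the optimal average rewards.

Faster instance-dependent rates are known for bandits. Combes and Proutiere (2014) and Krishnamurthy and Gopalan (2021) give gap-dependent bounds under a bound on the change per step. These are the closest precedents for our last row; see also Suk (2024). Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) bound the regret through the number of changes of the best arm. Under a random offset this number has expectation $O(A^2V/\sigma)$, so the single-state upper bound of our first row follows from their work. Our lower bound builds on the hidden-window argument of Garivier and Moulines (2011). We know of no earlier result of this kind for communicating MDPs, and none on the trade-off in $m$ even for bandits.

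For stationary bandits, Lai (1987) showed that averaging over a smooth prior gives polylogarithmic regret. Logarithmic bounds for stationary communicating MDPs (Jaksch et al., 2010; Boone, 2025) involve instance constants, such as the gap between the two best policies, which can be tiny for every offset.

Smoothed analysis is due to Spielman and Teng (2004). Loff and Skomra (2024) apply it to solving deterministic mean-payoff games with perturbed rewards. We vary one coordinate at a time, as in the isolation lemma of Mulmuley et al. (1987).

## 2 SETTING

There are $S$ states and $A$ actions, and $i=(s,a)$ denotes a state-action pair. A sequence of MDPs $M_t=(\bar r_t,p_t)$, $t=1,\dots,T$, is fixed before learning starts. At step $t$ the learner plays the pair $i_t=(s_t,a_t)$, receives a reward $r_t\in[0,1]$ with conditional mean $\bar r_t(i_t)$, and moves to $s_{t+1}\sim p_t(\cdot|i_t)$. Each $M_t$ has diameter at most $D$, where $D\ge1$. That is, in $M_t$ any state can be reached from any other in expected time at most $D$.

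For an interval $I$, let $v_I^*(s)$ be the largest expected reward that a time-dependent policy can collect during $I$ when starting in $s$. We use the benchmark of Ortner et al. (2019) and study the expected regret
$$R_T:=v^*_{[1,T]}(s_1)-\mathbb E\sum_{t=1}^Tr_t\ \ge 0.$$

We write $\|\cdot\|$ for the maximum norm, $\operatorname{sp}(f)=\max f-\min f$, and $pf(i)=\sum_{s'}p(s'|i)f(s')$. The symbol $\lesssim$ hides absolute constants only. Further,
$$L:=\log(4SAT),\qquad C_1:=DS\sqrt A\,L,\qquad C_2:=D^2S^4A^2L^4 .$$

### 2.1 DEFINITION OF VARIATION AND SMOOTHED REGRET

For MDPs $M=(r,p)$ and $M'=(r',p')$ let
$$\operatorname{dist}(M,M'):=\|r-r'\|+\max_i\|p(\cdot|i)-p'(\cdot|i)\|_1 .$$
Put $\delta_t:=\operatorname{dist}(M_t,M_{t+1})$. The variation of an interval $I$ is $V_I:=\sum_{t:\,t,t+1\in I}\delta_t$, and $V$ is an upper bound on $V_{[1,T]}$.

In the setting with *announcements*, the horizon is divided into $m$ known phases of lengths $T_1,\dots,T_m$. At the start of phase $j$ the learner is told a bound $V_j$ on the variation of that phase, where $\sum_jV_j\le V$.

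Let $0<\sigma\le1$. In the smoothed model an adversary fixes the kernels $p_t$, base rewards $r^0_t\in[0,1-\sigma]^{SA}$, and the announcements. Then a single vector $\xi$ is drawn uniformly from $[0,\sigma]^{SA}$, and
$$\bar r_t:=r_t^0+\xi\qquad\text{for all }t .$$
The learner does not see $\xi$. We write $R_T(\xi)$ for the regret and $\bar R_T:=\mathbb E_\xi R_T(\xi)$ for the smoothed regret. By Markov's inequality, $R_T(\xi)\le\bar R_T/\beta$ for all but a fraction $\beta$ of the offsets.

## 3 ALGORITHM

Our algorithms cut time into *blocks* and run UCRL afresh on each block. The confidence intervals are not widened, and the variation is used only to choose the blocks.

**Algorithm 1 (UCRL on one block).** For episodes $k=1,2,\dots$:

1. Let $N_k(i)$ be the maximum of 1 and the number of earlier visits to $i$ in the block. Compute the empirical estimates $\hat r_k(i)$ and $\hat p_k(\cdot|i)$, choosing them arbitrarily for unvisited pairs. Put $w_k(i):=8\sqrt{SL/N_k(i)}$.
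2. Call a reward $\tilde r\in[0,1]$ and a distribution $\tilde p$ *plausible* for $i$ if $|\tilde r-\hat r_k(i)|\le w_k(i)$ and $\|\tilde p-\hat p_k(\cdot|i)\|_1\le w_k(i)$.
3. Find $\tilde\rho_k$ and $\tilde h_k$ with $\min\tilde h_k=0$ and
$$\tilde\rho_k+\tilde h_k(s)=\max_a\tilde q_k(s,a),\qquad \tilde q_k(i):=\max_{(\tilde r,\tilde p)\text{ plausible for }i}\big(\tilde r+\tilde p\tilde h_k\big).$$
4. Play actions maximizing $\tilde q_k(s_t,\cdot)$ until the pair $i$ about to be played has already been played $N_k(i)$ times in the episode.

Step 3 is the optimality equation of the extended MDP of Jaksch et al. (2010). It has a solution, since that MDP is communicating and has finitely many extreme actions.

**Algorithm 2 (restarts from announcements).** The input is a parameter $\hat\sigma\in(0,\infty]$. In phase $j$ put
$$x_j:=\sqrt{T_jV_j\min\{V_j,\hat\sigma\}},\qquad k_j:=\min\{T_j,\,1+\lfloor x_j\rfloor\}.$$
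Cut the phase into $k_j$ blocks whose lengths differ by at most one, and run Algorithm 1 on each.

Without announcements we let a bandit algorithm choose the block length, as Cheung et al. (2020) do. To reduce the cost of this choice, we use log-barrier mirror descent with the previous reward as a baseline. This device comes from Wei and Luo (2018) and Bubeck et al. (2019). Let $\Psi(\mu,\mu'):=\sum_j\big(\mu_j/\mu_j'-1-\log(\mu_j/\mu'_j)\big)$.

**Algorithm 3 (restarts without announcements).** The input is an integer $\ell\ge\sqrt T$. Set $\alpha:=1/2$ and $X_0:=0$, and let $\mu_1$ be uniform on $\{0,\dots,\lceil\log_2\ell\rceil\}$. For batches $b=1,2,\dots$ of $\ell$ steps each:

1. Draw $j_b\sim\mu_b$. Cut the batch into blocks of length $2^{j_b}$, the last possibly shorter, and run Algorithm 1 on each.
2. Let $X_b$ be the average reward in the batch. Put $d_b:=X_{b-1}-X_b$ and $c_b(j):=d_b\mathbf 1\{j=j_b\}/\mu_b(j)$.
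3. Let $\mu_{b+1}$ minimize $\alpha\langle\mu,c_b\rangle+\Psi(\mu,\mu_b)$ over distributions $\mu$.
4. If the sum of the $d_b^2$ since the last reset exceeds $\alpha^{-2}$, halve $\alpha$ and reset $\mu_{b+1}$ to uniform.

## 4 MAIN RESULTS

**Theorem 1.** *Let $T_{\max}:=\max_jT_j$. If $\hat\sigma\ge\sigma$, Algorithm 2 satisfies*
$$\bar R_T\lesssim\frac{C_2}{\sigma}\Big(m+\min\big\{V\sqrt{T_{\max}},\ \sqrt{\hat\sigma VT}\big\}\Big).$$
*If $\hat\sigma=\infty$, then also $R_T(\xi)\lesssim C_1\sqrt{T(m+V\sqrt{T_{\max}})}$ for every $\xi$.*

Put $m^*:=V^{2/3}T^{1/3}$. Ortner et al. (2019) use the phase lengths $T_j=\lceil j^2/V^2\rceil$. For $1\le V\le T$ these give $m\le1+(3V^2T)^{1/3}\lesssim m^*$ and $T_{\max}\lesssim(T/V)^{2/3}$, so Theorem 1 yields the following.

**Corollary 2.** *With these phases and $\hat\sigma=\infty$, Algorithm 2 satisfies, for every $\sigma$,*
$$\bar R_T\lesssim C_2\,\frac{V^{2/3}T^{1/3}}{\sigma}\qquad\text{and}\qquad \sup_\xi R_T(\xi)\lesssim C_1V^{1/3}T^{2/3}.$$

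Now let $1\le V\le\sigma^3T$, and take $m\le m^*$ phases whose lengths differ by at most one. Then $\bar m:=\max\{m,V/\sigma\}\le m^*$, and hence $m\le V\sqrt{T/\bar m}$. Theorem 1 with $\hat\sigma=\sigma$ gives
$$\bar R_T\lesssim C_2\,\frac V\sigma\sqrt{\frac T{\bar m}} .$$
This rate cannot be improved, even at a single offset.

**Theorem 3.** *In the situation just described, let $\sigma\le1/50$. There is a distribution over base sequences with one state, two actions and variation at most $V$ with the following property. For every $\xi$ and every algorithm, even one that knows $\xi$ and the exact variations of all phases, the average of $R_T(\xi)$ over this distribution is*
$$\gtrsim\frac V\sigma\sqrt{\frac T{\bar m}} .$$
*If the algorithm knows all $\delta_t$, the same holds with the bound $V^{2/3}T^{1/3}/\sigma$.*

Averaging over $\xi$ gives, for each algorithm, a fixed base sequence whose smoothed regret is this large. The last theorem shows that the rate for $m=1$ requires no knowledge of $V$.

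**Theorem 4.** *Algorithm 3 satisfies*
$$\bar R_T\lesssim C_2\Big(\sqrt{VT/\sigma}+\frac T{\sigma\ell}+\ell\sqrt{1+V}\Big).$$

For $\ell=\lceil\sqrt{T/\sigma}\rceil$ the bound is of order $C_2\sqrt{(1+V)T/\sigma}$. The choice $\ell=\lceil\sqrt T\rceil$ uses none of $V$, $\sigma$ and $D$, and gives $C_2(\sqrt{VT/\sigma}+\sqrt T/\sigma)$.

## 5 ANALYSIS

We first record some standard facts. For distributions $p,p'$ we have $|(p-p')f|\le\frac12\operatorname{sp}(f)\|p-p'\|_1$. Hence
$$\|(r+pf)-(r'+p'f)\|\le D\operatorname{dist}(M,M')\qquad\text{whenever }\operatorname{sp}(f)\le2D. \tag{1}$$
Let $\rho^*(x,p)$ be the optimal average reward for a real reward vector $x$ and a communicating kernel $p$. The optimality equation
$$\rho+h(s)=\max_a\,(x+ph)(s,a)$$
has a solution, and every solution has $\rho=\rho^*(x,p)$ (Puterman, 1994). We call $h$ a *bias*.

**Lemma 5.** *Let $M=(r,p)$ have diameter at most $D$ and rewards in $[0,1]$.*

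1. *Every bias for $(x,p)$ has $\operatorname{sp}(h)\le D\operatorname{sp}(x)$.*
2. *For communicating $M'$ we have $|\rho^*(M)-\rho^*(M')|\le D\operatorname{dist}(M,M')$.*
3. *If $\operatorname{dist}(M,M')\le1/D$, then $M'$ has diameter at most $2D$.*

*Proof.* For (1.), sum the inequality $h(s)\ge (x+ph)(s,a)-\rho$ along a fastest route from one state to another, and use $\rho\le\max x$. For (2.), by (1) a solution of the optimality equation of $M$ solves that of $M'$ up to an error $D\operatorname{dist}(M,M')$. For (3.), let $f\in[0,D]$ be the minimal expected time to a given target in $M$. Away from the target, some action decreases $f$ by 1 in expectation in $M$, and hence by at least $1/2$ in $M'$. ∎

We also use the Hardy–Littlewood maximal inequality. The form below is Theorem 7.4 of Rudin (1987) for the measure $d\varphi$, as the difference quotients are at most twice the centered maximal function.

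**Lemma 6.** *Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing with $\sup\varphi-\inf\varphi\le L$. For $\lambda>0$, the set of $v$ with $\sup_{u\ne0}\frac{\varphi(v+u)-\varphi(v)}u>\lambda$ has Lebesgue measure at most $6L/\lambda$.*

In Sections 5.1–5.4 we fix a block $I$, number its steps $1,\dots,n$, and put
$$\eta:=V_I,\qquad\varepsilon:=\eta+n^{-1/2},\qquad r:=\bar r_1,\qquad\rho_t:=\rho^*(M_t).$$

### 5.1 A SECOND-ORDER PERTURBATION BOUND

Assume $\varepsilon<1$. We will express both the drift and the learner's optimism as reward perturbations of one discounted MDP.

The rows of the entrywise minimum $\min_tp_t$ have mass at least $1-\eta$, because $p_1-\min_tp_t\le\sum_t|p_{t+1}-p_t|$ entrywise. Scale each row down to mass $1-\varepsilon$ and call the result $P$. Then
$$p_t=P+Q_t,$$
where $Q_t$ is nonnegative with rows of mass $\varepsilon$. Note that $P$ does not depend on $\xi$.

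For $x\in\mathbb R^{SA}$ define the discounted value $U(x)\in\mathbb R^S$ and the gaps $\Gamma(x)\ge0$ by
$$U_s(x)=\max_a\,\big(x+PU(x)\big)(s,a),\qquad \Gamma(x)(s,a):=U_s(x)-\big(x+PU(x)\big)(s,a).$$
The value $U_s(x)$ is the maximum of $\langle\nu,x\rangle$ over the discounted occupancy vectors $\nu\ge0$ of the deterministic policies started in $s$. These vectors have mass $1/\varepsilon$. So $U_s$ is convex, piecewise linear and nondecreasing, and
$$\|U(x)-U(x')\|\le\|x-x'\|/\varepsilon. \tag{2}$$

Suppose that $\rho+h(s)=\max_aq(s,a)$ for all $s$, for some vector $q$. Substitution shows that
$$U(q-Ph)=h+\rho/\varepsilon,\qquad\Gamma(q-Ph)(s,a)=\rho+h(s)-q(s,a). \tag{3}$$
Apply this to $q=x+p_th$, where $h$ is a bias for $(x,p_t)$ with $0\le h\le D\operatorname{sp}(x)$. Then $q-Ph=x+Q_th$ and $0\le Q_th\le\varepsilon D\operatorname{sp}(x)$. Monotonicity and (2) give
$$\big|U_s(x)-\rho^*(x,p_t)/\varepsilon\big|\le D\operatorname{sp}(x)\qquad\text{for all }s,t,x. \tag{4}$$

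We now measure how fast the optimal occupancies change near $r$. Put $\omega:=\varepsilon/(SA)$ and $f_{s,i}(u):=U_s(r+u\mathbf 1_i)$. The right derivative $f'_{s,i}$ is nondecreasing with values in $[0,1/\varepsilon]$. Define
$$B_{s,i}:=\sup_{u\ne0}\frac1u\log\frac{f'_{s,i}(u)+\omega}{f'_{s,i}(0)+\omega},\qquad B:=1+\sum_{s,i}B_{s,i}.$$
For finite $B$, let $g(u):=(e^{Bu}-1)/B\ge u$, applied to vectors coordinatewise.

**Lemma 7.** *We have $\mathbb E_\xi\min\{B,1/\varepsilon\}\lesssim S^2AL^2/\sigma$. If $B<\infty$, then for each $s$ there is a vector $\nu_s\ge0$ of mass $1/\varepsilon$ such that for all $y\in\mathbb R^{SA}$,*
$$\langle\nu_s,y\rangle\ \le\ U_s(r+y)-U_s(r)\ \le\ \langle\nu_s,g(y)\rangle+\varepsilon\|g(y)-y\|. \tag{5}$$

*Proof.* Fix $s$, $i$ and all coordinates of $\xi$ except $\xi_i$. As a function of $\xi_i\in\mathbb R$, the quantity $\log(f'_{s,i}(0)+\omega)$ is nondecreasing, with total increase at most $\log(1+SA/\varepsilon^2)\le L$. Lemma 6 gives $\mathbb P_\xi(B_{s,i}>\lambda)\le6L/(\sigma\lambda)$. Integrating over $1\le\lambda\le1/\varepsilon\le\sqrt T$ yields
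$$\mathbb E_\xi\min\{B_{s,i},1/\varepsilon\}\le1+3L^2/\sigma .$$
Summing over $s$ and $i$ proves the first claim.

Let $\nu_s$ be an optimal occupancy vector for $r$. The left inequality in (5) is immediate. If $B<\infty$, each $f'_{s,i}$ is continuous at $0$, so $f'_{s,i}(0)=\nu_s(i)$. Choose positive $b_i\ge B_{s,i}$ with $\sum_ib_i=B$. Then
$$f'_{s,i}(u)+\omega\le(\nu_s(i)+\omega)e^{b_iu}\qquad\text{for }u\ge0,$$
and the reverse inequality holds for $u\le0$. Integration gives, for all real $u$,
$$f_{s,i}(u)-f_{s,i}(0)\le(\nu_s(i)+\omega)\frac{e^{b_iu}-1}{b_i}-\omega u .$$
The vector $y$ is the convex combination of the vectors $(By_i/b_i)\mathbf 1_i$ with weights $b_i/B$. By convexity of $U_s$,
$$U_s(r+y)-U_s(r)\le\sum_i\nu_s(i)g(y_i)+\omega\sum_i\big(g(y_i)-y_i\big),$$
which implies the right inequality in (5). ∎

### 5.2 $T$-STEP VS. AVERAGE REWARD

We call the offset *regular* for the block if
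$$24\,DSB\,\varepsilon\le1. \tag{6}$$
In general, a small change of an MDP can change its bias a lot. Regularity rules this out.

**Lemma 8.** *For a regular offset, biases $h_t$ of the $M_t$ can be chosen with*
$$\|h_t\|\le D\qquad\text{and}\qquad\|h_{t+1}-h_t\|\le D\delta_t/\varepsilon .$$
*Put $\Delta_t(s,a):=\rho_t+h_t(s)-(\bar r_t+p_th_t)(s,a)\in[0,2D]$. Then for every policy and every initial state,*
$$\Big|\,\mathbb E\sum_{t=1}^n\big(\rho_t-r_t-\Delta_t(i_t)\big)\Big|\le3D. \tag{7}$$

*Proof.* We first find a state that the optimal policies of all $M_t$ reach quickly. Fix $s$, and choose a state $z$ whose pairs carry mass at least $1/(\varepsilon S)$ under $\nu_s$. Let $\chi$ be the indicator of these pairs. Since $B\ge1$, we have $-1\le g(-1)\le-1/(2B)$. So (5) with $y=-\chi$ gives
$$\varepsilon U_s(r-\chi)\le\varepsilon U_s(r)-\frac1{2SB}+\varepsilon^2 .$$
Apply (4) to $r-\chi$ and to $r$, and use $\|\bar r_t-r\|\le\varepsilon$. With (6) we get, for every $t$,
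$$\rho^*(\bar r_t-\chi,p_t)\le\rho_t-\frac1{2SB}+6D\varepsilon\le\rho_t-\frac1{4SB}.$$

Let $h_t$ be a bias of $M_t$ with $h_t(z)=0$, so that $\|h_t\|\le D$. Let $\pi_t$ be greedy for $h_t$, and let $h_t'$ be a bias for $(\bar r_t-\chi,p_t)$. The function $f:=h_t'-h_t$ has span at most $3D$. Subtracting the two optimality equations shows that
$$f(s')\ge p_tf(s',\pi_t(s'))+\frac1{4SB}\qquad\text{for }s'\ne z.$$
Hence, in the fixed MDP $M_t$, the policy $\pi_t$ reaches $z$ from any state in expected time at most $12DSB\le1/(2\varepsilon)$.

Now let $\{t,t'\}=\{\tau,\tau+1\}$ and $\psi:=h_t-h_{t'}$. The optimality equations, (1) and Lemma 5.2 give
$$\psi(s')\le p_t\psi(s',\pi_t(s'))+2D\delta_\tau\qquad\text{for all }s'.$$
Summing until $z$ is reached, where $\psi(z)=0$, yields $\psi\le D\delta_\tau/\varepsilon$. Exchanging $t$ and $t'$ proves the bound on $\|h_{\tau+1}-h_\tau\|$.

Finally, the expectation in (7) equals $\mathbb E\sum_t\big(h_t(s_{t+1})-h_t(s_t)\big)$. Its absolute value is at most $2D+\sum_t\|h_{t+1}-h_t\|\le3D$, because $\eta\le\varepsilon$. ∎

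### 5.3 OPTIMISM

Call an episode *good* if there is a plausible MDP $M'=(r',p')$ in which, for each $i$, the row $(r'(i),p'(\cdot|i))$ is a convex combination of the rows $(\bar r_t(i),p_t(\cdot|i))$, $t\in I$. Such an $M'$ has distance at most $\eta$ from every $M_t$. Whether an episode is good is determined at its start.

**Lemma 9.** *With probability at least $1-1/T$, all episodes are good. The number $K$ of episodes and the episode $k(t)$ of step $t$ always satisfy*
$$K\lesssim SAL,\qquad\sum_{t=1}^nw_{k(t)}(i_t)^2\lesssim S^2AL^2. \tag{8}$$
*If $\eta\le1/D$, then every good episode has $0\le\tilde h_k\le2D$, $\tilde\rho_k\ge\rho_1-D\eta$, and*
$$0\le\tilde q_k-(r'+p'\tilde h_k)\le4Dw_k. \tag{9}$$

*Proof.* The first two claims follow as in Jaksch et al. (2010) and Ortner et al. (2019). Fix $i$, $N\le T$ and $f\in\{\pm1\}^S$, and sum the martingale differences $f(s_{t+1})-p_tf(i)$ over the first $N$ visits to $i$. By the Azuma–Hoeffding inequality, the sum exceeds $8\sqrt{SLN}$ with probability at most $e^{-8SL}$. The same holds for $\pm(r_t-\bar r_t(i))$. The union of these events has probability at most $SAT(2^S+2)e^{-8SL}\le1/T$. Outside it, the average of the true rows over the earlier visits to $i$ is plausible. For unvisited pairs every row is plausible.

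In every episode but the last, some visit count doubles or leaves zero, which bounds $K$. If the $j$-th visit to $i$ falls in episode $k$, then $N_k(i)\ge j/2$. So the sum in (8) is at most $128SL\cdot SA(1+\log T)$.

If $\eta\le1/D$, then $M'$ has diameter at most $2D$ by Lemma 5.3, and so does the extended MDP. Lemma 5.1 then bounds $\tilde h_k$, and Lemma 5.2 gives $\tilde\rho_k\ge\rho^*(M')\ge\rho_1-D\eta$. Two plausible rows differ by at most $2w_k(i)$ in the reward and by at most $2w_k(i)$ in the transition probabilities. This gives (9). ∎

### 5.4 REGRET WITHOUT RESTARTS

Let $R_I(\xi)$ be $\max_sv_I^*(s)$ minus the expected reward of Algorithm 1 on $I$ from its worst initial state. For a fixed partition into blocks we have $R_T(\xi)\le\sum_IR_I(\xi)$.

**Theorem 10.** *For every block,*
$$\sup_\xi R_I(\xi)\lesssim C_1\,n\varepsilon\qquad\text{and}\qquad\mathbb E_\xi R_I(\xi)\lesssim C_2\,n\varepsilon^2/\sigma .$$

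*Proof of the first bound.* We may assume $\eta\le1/D$, since $R_I\le n$. Applying (1) to a bias of $M_1$ shows that $v_I^*(s)\le n(\rho_1+D\eta)+D$. At a step of a good episode, Lemma 9 and (1) give
$$\rho_1-\bar r_t(i_t)\le p_t\tilde h_k(i_t)-\tilde h_k(s_t)+4Dw_k(i_t)+2D\eta .$$
In expectation we may replace $p_t\tilde h_k(i_t)$ by $\tilde h_k(s_{t+1})$. The bias terms then telescope to at most $2D$ per episode. Steps of bad episodes contribute at most $n/T\le1$ in expectation. Therefore
$$R_I\lesssim Dn\eta+D\,\mathbb E\Big[K+\sum_tw_{k(t)}(i_t)\Big].$$
By (8), the bound $K\le n$ and the Cauchy–Schwarz inequality, the bracket is $\lesssim S\sqrt{An}\,L$. ∎

*Proof of the second bound.* We may assume $\varepsilon<1$. We claim that for every $\xi$,
$$R_I(\xi)\lesssim D^2S^2AL^2\,n\varepsilon^2\min\{B,1/\varepsilon\}. \tag{10}$$
Lemma 7 then completes the proof. If $\xi$ is not regular, then $24DS\varepsilon\min\{B,1/\varepsilon\}\ge1$, and (10) follows from the first bound.

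So let $\xi$ be regular. Then $B\le1/\varepsilon$ and $\eta\le1/D$. Applying (7) to the optimal policy and to the learner, started in its worst initial state, gives
$$R_I\le6D+\mathbb E\sum_t\Delta_t(i_t). \tag{11}$$

*Step 1: drift and optimism as reward perturbations.* Put $\theta_t:=\bar r_t-r+Q_th_t$. By (3) with $q=\bar r_t+p_th_t$, we have $\Gamma(r+\theta_t)=\Delta_t$. Since $Q_{t+1}-Q_t=p_{t+1}-p_t$, Lemma 8 and (1) give
$$\|\theta_t\|\le2D\varepsilon,\qquad\|\theta_{t+1}-\theta_t\|\le2D\delta_t. \tag{12}$$

For a good episode $k$ put $e_k:=\tilde q_k-r-P\tilde h_k$. By (3) with $q=\tilde q_k$, we have $\Gamma(r+e_k)(i_t)=0$ at every step of the episode. The matrix $p'-P$ is nonnegative with rows of mass $\varepsilon$. So (9) and $\tilde q_k\le3D$ give
$$-\varepsilon\le e_k\le\min\{3D,\ 3D\varepsilon+4Dw_k\}. \tag{13}$$

*Step 2: a third perturbation.* For $t$ in a good episode $k$, define
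$$u_t:=2e_k-g(\theta_t),\qquad y_t:=\frac1B\log(1+Bu_t),$$
so that $g(y_t)=u_t$. To first order, $y_t$ is the reflection of $\theta_t$ in $e_k$.

By (6) and (12) we have $B\|\theta_t\|\le1/12$. On this range $g'\le3/2$, so $\|g(\theta_t)\|\le3D\varepsilon$. With (13), this gives $Bu_t\ge-5DB\varepsilon\ge-1/4$. Hence $y_t$ is well defined, and the map from $u_t$ to $y_t$ is $4/3$-Lipschitz. It follows that $\|u_t\|,\|y_t\|\lesssim D$, and that $\|y_{t+1}-y_t\|\le4D\delta_t$ within an episode.

We have $e^x-1-x\le x^2$ for $|x|\le1$, and $x-\log(1+x)\le x^2$ for $x\ge-1/2$. Therefore, coordinatewise,
$$\zeta_t:=2e_k-\theta_t-y_t=\big(g(\theta_t)-\theta_t\big)+(u_t-y_t)\le B(\theta_t^2+u_t^2)\lesssim BD^2(\varepsilon^2+w_k^2). \tag{14}$$

*Step 3: a potential.* Let
$$\Phi_t:=U(r+\theta_t)-2U(r+e_k)+U(r+y_t).$$
Apply the right inequality of (5) to the two outer terms and the left inequality to the middle term. The inner products cancel, because $g(\theta_t)-2e_k+g(y_t)=0$. Hence
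$$\max_s\Phi_t(s)\le\varepsilon\big(\|g(\theta_t)-\theta_t\|+\|u_t-y_t\|\big)\lesssim D\varepsilon. \tag{15}$$
Moreover, (4) gives $\operatorname{sp}(\Phi_t)\lesssim D^2$. Within an episode, (2) gives $\|\Phi_{t+1}-\Phi_t\|\le6D\delta_t/\varepsilon$.

*Step 4: summation.* By Step 1 and $\Gamma\ge0$,
$$\begin{aligned}\Delta_t(i_t)&\le\big[\Gamma(r+\theta_t)-2\Gamma(r+e_k)+\Gamma(r+y_t)\big](i_t)\\&=\Phi_t(s_t)-p_t\Phi_t(i_t)+Q_t\Phi_t(i_t)+\zeta_t(i_t).\end{aligned}$$
The rows of $Q_t$ have mass $\varepsilon$, so (15) gives $Q_t\Phi_t\lesssim D\varepsilon^2$.

Both $\Phi_t$ and the goodness of the episode are determined before the transition at step $t$. In expectation we may therefore replace $p_t\Phi_t(i_t)$ by $\Phi_t(s_{t+1})$. Over one episode, the sum of $\Phi_t(s_t)-\Phi_t(s_{t+1})$ is at most the span of the first potential plus $2\sum_t\|\Phi_{t+1}-\Phi_t\|$. Over all good episodes this is $\lesssim KD^2$, as $\eta\le\varepsilon$. Steps of bad episodes contribute at most $2Dn/T\le2D$ to the expectation in (11).

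Combining these bounds with (8) and (14) yields
$$R_I\lesssim D^2SAL+BD^2\big(n\varepsilon^2+S^2AL^2\big).$$
Since $n\varepsilon^2\ge1$ and $B\ge1$, this proves (10). ∎

### 5.5 PROOF OF THEOREM 1

Every block satisfies
$$\mathbb E_\xi R_I\lesssim\frac{C_2}\sigma\big(1+n\eta\min\{\eta,\sigma\}\big). \tag{16}$$
For $\eta\le\sigma$ this follows from the second bound of Theorem 10 and $n\varepsilon^2\le2+2n\eta^2$. For $\eta>\sigma$ it follows from the first bound and $\sqrt n\le1/\sigma+n\sigma$.

Consider phase $j$. If $k_j<x_j$, then $k_j=T_j$, and the phase costs at most $T_j<x_j$. Otherwise its blocks have length at most $2T_j/k_j$ and total variation at most $V_j$. By (16), their smoothed regrets sum to
$$\lesssim\frac{C_2}\sigma\Big(k_j+\frac{x_j^2}{k_j}\Big)\lesssim\frac{C_2}\sigma(1+x_j).$$
We have $\sum_jx_j\le V\sqrt{T_{\max}}$, and also $\sum_jx_j\le\sqrt{\hat\sigma VT}$ by the Cauchy–Schwarz inequality. This proves the first claim.

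Now let $\hat\sigma=\infty$, so that $x_j=V_j\sqrt{T_j}$. If $k_j\ge x_j$, the first bound of Theorem 10 shows that phase $j$ costs
$$\lesssim C_1\big(\sqrt{k_jT_j}+T_jV_j/k_j\big)\lesssim C_1\sqrt{k_jT_j}.$$
Otherwise it costs at most $T_j=\sqrt{k_jT_j}$. The second claim follows from the Cauchy–Schwarz inequality and $\sum_jk_j\le m+V\sqrt{T_{\max}}$. ∎

### 5.6 PROOF OF THEOREM 3

The mean of one action will sweep slowly through all possible offsets, so that every offset meets many near-ties. At each near-tie, the learner has to find a short window in which the worse action becomes the better one.

*Parameters.* Cut each phase into $\lceil V/(\sigma m)\rceil$ *stages* whose lengths differ by at most one. The number $J$ of stages satisfies $\bar m\le J\le2\bar m\le2m^*$. Put
$$n:=\frac TJ,\qquad\gamma:=\frac V{16J}\le\frac\sigma{16},\qquad W:=2\lceil\gamma\sqrt n\,\rceil,\qquad\tau:=\Big\lfloor\frac n{2W}\Big\rfloor .$$
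Every stage has at least $\lfloor n\rfloor$ steps, and $n\ge1/(2\sigma^2)\ge1250$. Also $\gamma\sqrt n=(m^*/J)^{3/2}/16\ge1/46$. Hence $W\le94\gamma\sqrt n$ and $W\le n/4$, and so
$$\gamma\tau\gtrsim\sqrt n,\qquad\gamma^2\tau\le W/8. \tag{17}$$
In each stage mark $W$ consecutive windows of length $\tau$, beginning at its second step. They end before its last step.

*Construction.* Let $G:=1+\lceil2\sigma/\gamma\rceil\le3\sigma/\gamma$. Let $c_1,\dots,c_J$ sweep alternately up and down the grid $\{-\sigma+l\gamma:1\le l\le G\}$, where each sweep takes $G$ stages and visits each grid point once.

Action 1 has base mean $1/2$. In stage $j$, action 2 has base mean $1/2-c_j$, except in one window, where its mean is raised by $3\gamma$. This window is chosen uniformly and independently for each stage. Rewards are Bernoulli, and all means lie in $[1/4,3/4]$ after the offset is added.

The total variation is at most $7\gamma J\le V$. The variation of a phase does not depend on the chosen windows, so the announcements reveal nothing about them.

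Fix $\xi$, and call stage $j$ *critical* if $c_j+\xi_1-\xi_2\in[\gamma,2\gamma)$. In a critical stage, action 2 is better by at least $\gamma$ in the raised window and worse by at least $\gamma$ elsewhere. Every complete sweep contains a critical stage. Since $J/G\ge V/(48\sigma)\ge1$, there are at least $V/(96\sigma)$ critical stages.

*Regret of a critical stage.* Condition on the history before the stage. Let $N_l$ be the expected number of plays of action 2 in window $l$ if no window of the stage were raised, and put $N:=\sum_{l\le W/2}N_l$.

With probability $1/2$ the raised window has index larger than $W/2$, and then the regret is at least $\gamma N$. So if $N\ge\tau/100$, the stage costs at least $\gamma\tau/200$.

Suppose instead that $N<\tau/100$, and let window $l\le W/2$ be raised. Consider the observations up to the end of that window. The Kullback–Leibler divergence from their law without the raise to their law with it is at most $48\gamma^2N_l$. By Pinsker's inequality, the expected number of plays of action 2 in the raised window is at most $N_l+\tau\sqrt{24\gamma^2N_l}$. By Jensen's inequality and (17), the average of this over $l\le W/2$ is at most
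$$N+\tau\sqrt{48\gamma^2N/W}\le N+\tau\sqrt{6N/\tau}\le\tau/2 .$$
So the stage costs at least $\gamma\tau/4$.

In both cases the stage costs $\gtrsim\sqrt{T/J}$ by (17). With a single state, no step has negative regret. Summing over the critical stages proves the first claim.

*All $\delta_t$ known.* Take $m=\lfloor m^*\rfloor$. Then $J\ge m^*/2$, so $\gamma\sqrt n\le1$ and $W=2$. Modify the construction by raising action 1 by $3\gamma$ at all steps outside the windows. Now $\delta_t=3\gamma$ at the three window boundaries of each stage, whichever window is raised. Hence the whole sequence $(\delta_t)$ is deterministic, and its sum is at most $10\gamma J\le V$. The argument above counted regret only inside the windows, so it still applies. It gives regret $\gtrsim(V/\sigma)\sqrt{T/m^*}=V^{2/3}T^{1/3}/\sigma$. ∎

### 5.7 PROOF OF THEOREM 4

Fix $\xi$. An incomplete last batch costs at most $\ell$, so we consider only the complete batches $I_b$. There are at most $T/\ell\le\ell$ of them. Put
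$$Z:=\sum_b\Big(\max_sv^*_{I_b}(s)-\ell\,\mathbb EX_b\Big),$$
so that $R_T\le Z+\ell$. For a fixed index $j$, let $Z_j$ be the sum of $R_I(\xi)$ over all blocks that arise when $j$ is chosen in every batch.

*The cost of choosing the block length.* The three-point inequality of mirror descent gives, for every positive distribution $\mu$,
$$\alpha\langle\mu_b-\mu,c_b\rangle\le\Psi(\mu,\mu_b)-\Psi(\mu,\mu_{b+1})+\alpha\langle\mu_b-\mu_{b+1},c_b\rangle-\Psi(\mu_{b+1},\mu_b),$$
where $\mu_{b+1}$ is taken before any reset. As $|\alpha d_b|\le1/2$, the last two terms sum to at most
$$\sup_{x>0}\big[(1+\alpha d_b)(1-x)+\log x\big]=\alpha d_b-\log(1+\alpha d_b)\le\alpha^2d_b^2 .$$

Let $\mu$ put weight $1-1/T$ on $j$ and spread the rest uniformly. Then $\Psi(\mu,\mu_1)\lesssim L^2$. Between two resets, the sum of $\langle\mu_b-\mu,c_b\rangle$ is therefore $\lesssim L^2/\alpha$. The final value of $1/\alpha$ is at most $2(1+\sum_bd_b^2)^{1/2}$.

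Given the past, the mean of $c_b(j')$ is $X_{b-1}$ minus the expected average reward of choice $j'$ from the current state. The term $X_{b-1}$ cancels in $\langle\mu_b-\mu,c_b\rangle$. Summing and applying Jensen's inequality gives
$$Z-Z_j\lesssim\ell L^2\Big(1+\mathbb E\sum_bd_b^2\Big)^{1/2}. \tag{18}$$

*Bounding the fluctuations by the regret.* Let $\rho^{(b)}$, $h$ and $\Delta\ge0$ be the optimal average reward, a bias and the corresponding gaps of the first MDP of batch $b$. By (1), under any policy,
$$\rho^{(b)}-X_b=Y_b+F_b+E_b .$$
Here $Y_b\ge0$ is the average of $\Delta(i_t)$ over the batch, and $|F_b|\le DV_{I_b}+D/\ell$. The term $E_b$ is the average of the martingale differences $(\bar r_t+p_th)(i_t)-r_t-h(s_{t+1})$, so $\mathbb EE_b=0$ and $\mathbb EE_b^2\le4D^2/\ell$.

For a policy that is greedy for $h$ we have $Y_b=0$, which shows that $\ell\rho^{(b)}\le v^*_{I_b}(s)+\ell DV_{I_b}+D$. For the learner it follows that
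$$\sum_b\mathbb EY_b\lesssim Z/\ell+D(1+V).$$
Since $|\rho^{(b)}-X_b|\le1$, we have $(\rho^{(b)}-X_b)^2\le3Y_b+3|F_b|+3E_b^2$. Lemma 5.2 gives $\sum_b(\rho^{(b+1)}-\rho^{(b)})^2\le DV$. Altogether,
$$1+\mathbb E\sum_bd_b^2\lesssim Z/\ell+D^2(1+V).$$
Inserting this in (18) and solving for $Z$ yields
$$Z\lesssim Z_j+DL^4\ell\sqrt{1+V}.$$

*Choice of $j$.* Put $n:=\min\{2^j,\ell\}$. The choice $j$ produces at most $2T/n$ blocks, each of length at most $n$. By (16),
$$\mathbb E_\xi Z_j\lesssim C_2\Big(\frac T{n\sigma}+nV\Big).$$
We may assume $V\le T$, since the theorem is trivial otherwise. Then $n$ can be chosen within a factor of two of $\min\{\ell,\sqrt{T/(\sigma V)}\}$. This choice does not depend on $\xi$, and it gives the claimed bound. ∎

## 6 DISCUSSION AND EXTENSIONS

**Gradual and abrupt changes.** If the learner knows that $\delta_t\le V/T$ at every step, it can set $V_j:=T_jV/T$ itself, and Corollary 2 applies without announcements. Gradual and abrupt changes of the same total size are equally hard in the worst case (Krishnamurthy and Gopalan, 2021). In the smoothed model they separate: the former allow regret $V^{2/3}T^{1/3}/\sigma$, while the latter can force $\sqrt{VT/\sigma}$.

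**The diameter of mixed MDPs.** For UCRL without widening, Ortner et al. (2019, Section 6) give bounds in terms of the largest diameter $\hat D$ of an MDP whose rows are time averages of true rows. They show that $\hat D$ can be infinite. The first bound of Theorem 10 replaces $\hat D$ by $D$ for the expected regret, and it does not use the offset. The reason is that $\hat D\le2D$ on a block of variation at most $1/D$, while the bound is trivial on any other block.

**Other offsets.** The distribution of $\xi$ enters the upper bounds only through Lemma 7. They hold whenever the means stay in $[0,1]$ and each coordinate of $\xi$ has conditional density at most $1/\sigma$ given the others. For $V=0$, Theorem 10 shows that UCRL has smoothed regret $O(D^2S^4A^2L^4/\sigma)$ in every stationary communicating MDP.

**Open questions.** Our bounds match in $T$, $V$, $\sigma$ and $m$ up to logarithms, but we have not determined the optimal dependence on $D$, $S$ and $A$. We also do not know the value of announcements that arrive only after the phase has ended.
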